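# On Inverting Mappings from Relational Databases to RDF: The Price of One NOT NULL Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

If a database can be recovered from its RDF export, can SPARQL recover it? We answer this question for *template mappings*, which turn each row into triples by filling injective, non-overlapping IRI templates, without joins or selections. We assume that every table has a primary key and that foreign keys reference primary keys.

When all non-key columns admit nulls, information preservation is coNEXPTIME-complete and guarantees a quantifier-free inverse. It is then equivalent to query preservation, provided that the values inside generated IRIs are also published as literals.

A single NOT NULL constraint changes this, even for a database with one table. Information preservation no longer implies query preservation, and both properties become undecidable. Moreover, all information preserving template mappings can be inverted in polynomial time if and only if P = UP.

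**Keywords:** Relational Databases, RDF, Direct Mapping, R2RML, SPARQL, Null Values, Lossless Views

## 1. Introduction

This paper concerns the relationship between the two properties that Sequeda, Arenas and Miranker [18] regard as fundamental for a mapping from relational databases to RDF. A mapping is *information preserving* if the database can be recomputed from the graph. It is *query preserving* if every relational algebra query can be answered by a SPARQL query on the graph.

Their direct mapping $\mathcal{DM}$ has both properties. They also remark that the first need not imply the second, because a mapping might encode the data in a way that SPARQL cannot undo. We ask whether this can happen for a mapping built from the same material as $\mathcal{DM}$.

We therefore consider rules that read one row and copy some of its values into one triple. Such rules form the join-free core of R2RML [5]. They perform no computation, and the values in each triple can be read back. The difficulty is that a triple does not say which rule produced it.

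The answer depends on a detail of the data model of [18]: non-key columns may contain nulls. Suppose that every table has a primary key and that foreign keys reference primary keys. If all non-key columns are nullable, we prove that information preservation is a local property. It follows that it is decidable, and that it coincides with query preservation whenever the graph exposes the values inside its IRIs. The exact complexity is coNEXPTIME.

We then declare one column of one table NOT NULL. The two properties separate, and both become undecidable. Furthermore, an information preserving mapping can be a worst-case one-way function, unless injective functions of that kind do not exist at all. In particular, there is a fixed lossless export for which restoring the database is as hard as factoring integers.

The negative results also hold without nulls. In the language of views, they concern the losslessness of unions of projections of one table with one key. The earlier negative results on view determinacy that we know of use joins, and ask for a chosen query to be recovered rather than the whole database (see Section 7).

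## 2. Preliminaries

### 2.1 Relational databases

We use the data model and the relational algebra with nulls of [18]. Entries of rows come from an infinite set $\mathbf D$ of *values*, or are NULL. Key attributes are never null. A foreign key imposes nothing on a row with a null in one of its referencing attributes.

A *schema* consists of relation names with primary keys, foreign keys, and NOT NULL constraints on non-key attributes. **Throughout, every relation has a primary key, and every foreign key references the primary key of its target.** A schema is *nullable* if it has no NOT NULL constraint. An instance is *legal* if it satisfies the constraints. Instances are finite unless we say otherwise.

For a non-key attribute $A$, an *$A$-cell* is a tuple $(\bar k,a)$ such that the row with key $\bar k$ has the non-null value $a$ in $A$. A legal instance is determined by its keys and its cells.

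### 2.2 RDF and SPARQL

Values are treated as RDF literals. By SPARQL we mean the language of [18]: triple patterns, AND, UNION, OPT, MINUS, nested SELECT with AS, and FILTER with equality and `bound`. The function $tr$ of [18] turns a row into a solution mapping that leaves null attributes unbound.

## 3. Template Mappings: Definition and Properties

An *IRI template* of arity $k\ge1$ builds an IRI by inserting $k$ escaped values into a fixed string. As in [3], templates are injective and have pairwise disjoint ranges. A *constant* is an IRI outside these ranges.

A *rule* over a relation $R$ is a triple of terms. Each term is a constant, an expression $f(A_1,\dots,A_k)$ with $f$ a template and the $A_i$ attributes of $R$, or, in object position, an attribute of $R$. A row *generates* the corresponding triple if all attributes mentioned in the rule are non-null in that row.

**Definition 1 (Template mapping).** A template mapping $\mathcal M$ over a schema consists of finitely many rules and a fixed nonempty ontology, made of constant triples that no rule generates. The graph $\mathcal M(I)$ consists of the ontology and all triples generated by rows of $I$.

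Erasing the attribute occurrences from a rule leaves its *shape*. We write a rule as $K(A_1,\dots,A_k)$, where $K$ is its shape and attributes may repeat. A generated triple then corresponds to exactly one *atom* $K(a_1,\dots,a_k)$, and we identify $\mathcal M(I)$ with its set of atoms.

Our SPARQL fragment cannot look inside an IRI, so query preservation can fail for a trivial reason. The next condition excludes this. We call $\mathcal M$ *transparent* if, for each of its templates $f$ and each argument position $i$, there is a constant $p_{f,i}$ with the following property. For every legal $I$ and every IRI $u$ occurring in $\mathcal M(I)$, the triple $(u,p_{f,i},v)$ is present exactly when $u=f(a_1,\dots,a_k)$ with $a_i=v$.

**Example 1.** Take a table `BOOK(ISBN, TITLE, PUB)` with key `ISBN`, where `PUB` references a table of publishers. Typical rules are

> (book(`ISBN`), :isbn, `ISBN`), (book(`ISBN`), :title, `TITLE`), (book(`ISBN`), :by, publisher(`PUB`)).

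On legal instances of our schemas, and with values escaped, $\mathcal{DM}$ coincides with a transparent template mapping of this kind. Its joins can be omitted because a foreign key already contains the key of the referenced row. ∎

Conversely, any set of abstract rules $K(A_1,\dots,A_k)$ with $k\geq1$ is realized by a transparent mapping. Give each $K$ its own template $f_K$, and use the rules $(f_K(A_1,\dots,A_k),p_{f_K,i},A_i)$ for $1\le i\le k$. All our constructions are realized in this way.

We now state the properties of [18] for a fixed schema. A *collision* is a pair of distinct legal instances with the same image.

**Definition 2 (Information preservation).** $\mathcal M$ is information preserving if it has no collision.

In that case every value of a legal $I$ occurs in an atom of $\mathcal M(I)$, since otherwise renaming it would give a collision. Hence $I$ can be computed by exhaustive search, as [18] requires.

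**Definition 3 (Query preservation).** $\mathcal M$ is query preserving if, for each relational algebra query $Q$, some SPARQL query returns $tr(Q(I))$ on $\mathcal M(I)$ for all legal $I$.

As the schema is fixed, query preservation implies information preservation.

Regard $\mathcal M(I)$ as a relational structure whose relations are the shapes and whose universe is the set of values in its atoms. We call $\mathcal M$ *first-order invertible* if fixed first-order formulas define, in this structure, the keys and cells of every legal $I$.

**Lemma 1.** *Every transparent, first-order invertible template mapping is query preserving.*

All proofs are given in the Appendix.

## 4. Template Mappings over Nullable Schemas

Let $V$ be a finite set of values. The instance $I|_V$ is obtained by deleting the rows whose key contains a value outside $V$, and replacing all remaining values outside $V$ by NULL. We write $\mathcal M(I)|_V$ for the set of atoms of $\mathcal M(I)$ whose values all lie in $V$.

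**Definition 4 (Locality).** $\mathcal M$ is local if, for all legal $I,J$ and all finite $V$, the equality $\mathcal M(I)|_V=\mathcal M(J)|_V$ implies $I|_V=J|_V$.

**Theorem 1.** *For a template mapping $\mathcal M$ over a nullable schema, the following are equivalent:*

1. *$\mathcal M$ is information preserving;*
2. *$\mathcal M$ is local;*
3. *$\mathcal M$ is first-order invertible by quantifier-free formulas.*

*If $\mathcal M$ is transparent, these conditions are also equivalent to query preservation.*

The main step turns a failure of locality into a collision. We use nulls to detach $I|_V$ and $J|_V$ from their surroundings, and then give both the same surroundings. Locality also bounds the size of a counterexample, which yields the upper bound in the next result.

**Theorem 2.** *Given a nullable schema and a template mapping, deciding information preservation is coNEXPTIME-complete. Hardness holds for transparent mappings over one table with one non-key attribute and no foreign keys.*

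The lower bound uses the construction of the next section.

## 5. The Template Mapping $\mathcal M_\Delta$

A triple that several rows can generate expresses a disjunction. We use this to compile a set $\Delta$ of clauses into a mapping $\mathcal M_\Delta$ that hides one column when the clauses hold. Rules cannot test conditions, but they can cover each other's output.

**Example 2.** Suppose the key $\bar K$ contains attributes $V_0,V_1$, and $X$ is a non-key attribute. The rule $P(\bar K,X)$ reveals $X$. After adding $P(\bar K,V_0)$ and $P(\bar K,V_1)$, it reveals a value of $X$ only if that value differs from both $V_0$ and $V_1$. ∎

### 5.1 Storing truth values and clauses

We use one table $W$. Its key $\bar K$ consists of

- a *header* $H=(Z_0,Z_1,V_0,V_1)$,
- one or more *bit* attributes, and
- zero or more *register* attributes.

The table has a nullable non-key attribute $X$. It may have one further non-key attribute $F$, which is NOT NULL.

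A row is *proper* if $V_0\ne V_1$, $\{Z_0,Z_1\}=\{V_0,V_1\}$, and $X$ and all bits lie in $\{V_0,V_1\}$. Its *tag* is the binary string obtained from its bits by reading $Z_b$ as $b$. Its *truth value* is the $s$ with $X=V_s$. Its *mirror* is the row obtained by exchanging the values of $V_0$ and $V_1$ while keeping the truth value, so that $X$ changes.

A *site* $\sigma=(\beta,\bar E)$ consists of a partial map $\beta$ from bit attributes to $\{0,1\}$ and a list $\bar E$. The list contains all registers, all bits outside $\operatorname{dom}\beta$, and possibly $F$. A row is *at* $\sigma$ if $B=Z_{\beta(B)}$ for all $B\in\operatorname{dom}\beta$. Its *address* there is its tuple of values on $(H,\bar E)$. A site and an address together determine a key.

A *clause* $\gamma$ consists of

- *literals* $(\sigma_1,s_1),\dots,(\sigma_d,s_d)$, where $s_j\in\{0,1\}$ and the sites $\sigma_j=(\beta_j,\bar E_j)$ have lists of equal length, and
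- a *guard*, which is a set of equalities between address positions other than those of $V_0,V_1$.

An instance *satisfies $\gamma$ at the address $e$* if some guard equality holds in $e$, or if for some $j$ it has a row at $\sigma_j$ with address $e$ and $X=V_{s_j}$.

### 5.2 The rules

Let $\bar K'$ be $\bar K$ with $V_0$ and $V_1$ exchanged. Four groups of rules do not depend on $\Delta$.

- **(R1)** $\mathrm{Key}(\bar K)$, and $\mathrm{Ptr}(\bar K,F)$ if $F$ is present.
- **(R2)** For each bit $B$, the rule $P_B(\bar K,X,B,Z_0,Z_1)$ and the rules $P_B(\bar K,V_s,V_t,V_u,V_{1-u})$ for all $s,t,u\in\{0,1\}$.
- **(R3)** $\mathrm{Mir}(\bar K,X)$ and $\mathrm{Mir}(\bar K',X)$.
- **(R4)** $\mathrm{Def}(\bar K,X,V_1)$, $\mathrm{Def}(\bar K,V_0,X)$, $\mathrm{Def}(\bar K,V_0,V_0)$ and $\mathrm{Def}(\bar K,V_1,V_1)$.

Now take $\gamma\in\Delta$. Let $\bar S_j$ list the bits $B\in\operatorname{dom}\beta_j$, followed by $X$. Let $\bar c_j$ list the corresponding attributes $Z_{\beta_j(B)}$, followed by $V_{s_j}$. Thus a row makes literal $j$ true exactly when it agrees on $\bar S_j$ and $\bar c_j$. With a new shape $C_\gamma$, put
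$$C_j(\bar S)=C_\gamma(H,\bar E_j,\bar c_1,\dots,\bar c_{j-1},\bar S,\bar c_{j+1},\dots,\bar c_d).$$
For each $j$ we add the following rules.

- **(R5)** $C_j(\bar S_j)$.
- **(R6)** $C_j(\bar S_j[X:=V_{1-s_j}])$, and $C_j(\bar S_j[X:=V_{s_j},\,B:=Z_{1-\beta_j(B)}])$ for each $B\in\operatorname{dom}\beta_j$.
- **(R7)** For each guard equality between positions $a$ and $b$, the rule $C_j(\bar c_j)$ with its $a$-th argument replaced by its $b$-th argument.

The mapping $\mathcal M_\Delta$ has size polynomial in $W$ and $\Delta$.

### 5.3 Properties of $\mathcal M_\Delta$

By (R1), the two instances of a collision have the same keys and $F$-values. We call a row *flipped* if the row with the same key in the other instance has a different entry in $X$.

**Lemma 2.** *In a collision of $\mathcal M_\Delta$, finite or infinite, every flipped row is proper. If a flipped row is at a site of $\gamma\in\Delta$ with address $e$, then both instances satisfy $\gamma$ at $e$.*

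A legal instance is *good* if its rows are proper, it is closed under mirrors, and it satisfies each $\gamma\in\Delta$ at every address that one of its rows has at a site of $\gamma$. Let $\mathcal M^\circ_\Delta$ be obtained by replacing each rule that mentions $X$ with two rules, in which $X$ becomes $V_0$ and $V_1$ respectively.

**Lemma 3.** *If $I$ is good, then $\mathcal M_\Delta(I)=\mathcal M^\circ_\Delta(I)$. In particular, the image of a good instance depends only on its keys and $F$-values.*

We use clauses in two ways.

- To *link* sites $\sigma$ and $\sigma'$ is to put the unguarded clauses $(\sigma,0)\vee(\sigma',1)$ and $(\sigma,1)\vee(\sigma',0)$ in $\Delta$.
- To *test* a clause $\gamma$ at a site $\sigma$ is to put $\gamma\vee(\sigma,0)$ and $\gamma\vee(\sigma,1)$ in $\Delta$. Here $\gamma$ may have no literals.

**Lemma 4.** *In a finite or infinite collision, let a flipped row be at $\sigma$ with address $e$.*

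1. *If $\sigma$ is linked with $\sigma'$, there is a flipped row at $\sigma'$ with address $e$.*
2. *If $\gamma$ is tested at $\sigma$, both instances satisfy $\gamma$ at $e$.*

Thus a difference between two instances with the same image spreads along all links, and must pass every test that it meets.

## 6. Template Mappings with One NOT NULL Constraint

A *minimal NOT NULL schema* has one table, no foreign keys, and two non-key attributes, exactly one of which is NOT NULL. The table $W$ with $F$ is such a schema. Without $F$, a link leads only to keys made of the same values. With $F$, it can bring a new value into the key, so a difference can travel arbitrarily far.

### 6.1 Encoding neighborhood conditions

Fix a finitely generated free group and a finite set $\mathcal U$ of unary predicates containing Mark. A *structure* is a nonempty set $P$ with a right action of the group and an interpretation of $\mathcal U$.

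A *neighborhood condition* $\varphi(p)$ is a Boolean combination of formulas $U(pu)$, $Y(pu)$ and $pu=pv$, in which equalities occur only positively. Here $U\in\mathcal U$, $u$ and $v$ are group elements, and $Y$ is an extra predicate. A set $Y\subseteq P$ is a *solution* of the structure if $\varphi(p)$ holds for all $p\in P$.

**Proposition 1.** *From $\varphi$ one can compute a mapping $\mathcal M_\varphi=\mathcal M_\Delta$ over a minimal NOT NULL schema with the following properties.*

*(a) If $\mathcal M_\varphi$ has a finite or infinite collision, then some structure has solutions $Y,Y'$ that disagree on every marked element. The structure is finite if the collision is.*

*(b) Let $(\mathfrak A_i)_{i\in P}$ be structures on one finite set $P$, such that no element other than $i$ is marked in $\mathfrak A_i$. For each $Y\subseteq P$ one can build, in polynomial time for fixed $\varphi$, a null-free legal instance $I_Y$ such that:*

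- *its keys and $F$-values do not depend on $Y$;*
- *for each $i\in P$, the row with a designated key, depending only on $i$, has truth value 1 exactly when $i\in Y$;*
- *it is good whenever $Y$ is a solution of every $\mathfrak A_i$.*

The instance has a group of rows for each pair $(i,p)$. The bit of $i$ is repeated along all pairs $(i,p)$, so a change to it must visit all of $\mathfrak A_i$. At $(i,p)$ it tests $\varphi$, using a copy of the bit of $p$ supplied by the transposed pair $(p,i)$. On the diagonal, the changed bit meets its own copy.

### 6.2 Undecidability

**Theorem 3.** *Information preservation and query preservation are both undecidable for transparent template mappings over minimal NOT NULL schemas.*

### 6.3 The cost of inversion

A *picture system*, a variant of the tiling systems of [11], consists of a finite set $T$ of tiles, a map $\lambda$ from $T$ to an alphabet, and a set of allowed $3\times3$ windows over $T\cup\{\#\}$. A *tiling* is a nonempty rectangular array of tiles in which the window around each position is allowed, reading $\#$ outside the array. Its *picture* is its image under $\lambda$. The system is *unambiguous* if distinct tilings have distinct pictures.

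**Proposition 2.** *For every unambiguous picture system there is a transparent, information preserving template mapping $\mathcal M$ over a minimal NOT NULL schema with the following property. From any rectangular array $\pi$ of letters, one can compute in polynomial time a graph $G(\pi)$. If $\pi$ is the picture of a tiling $\tau$, then $G(\pi)=\mathcal M(I)$ for a null-free legal instance $I$ whose designated rows spell out $\tau$.*

The mapping has to be injective on all legal instances, including those that encode no picture. For this we use a short counting argument, which forces every finite structure with a solution to contain a well-formed rectangle with a marked element.

**Theorem 4.** *Some transparent template mapping over a minimal NOT NULL schema is information preserving but not query preserving.*

A *polynomial-time inverse* of a fixed mapping computes every legal $I$ from $\mathcal M(I)$ in polynomial time. UP is the class of languages accepted by nondeterministic polynomial-time machines with at most one accepting computation on each input.

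**Theorem 5.** *The following are equivalent:*

1. *P = UP;*
2. *every information preserving template mapping has a polynomial-time inverse;*
3. *every transparent, information preserving template mapping over a minimal NOT NULL schema has a polynomial-time inverse.*

*Moreover, there is a fixed mapping as in (3) for which a polynomial-time inverse would factor integers in polynomial time.*

Hence, unless P = UP, no extension of SPARQL with polynomial data complexity closes the gap in Theorem 4.

All instances constructed for Theorems 3–5 are null-free, so these theorems remain true if $X$ is also declared NOT NULL. They also hold within the formalism of [18]. There a foreign key may reference attributes other than the primary key, and it forces them to be non-null. Thus $W[\bar K,F]\subseteq_{\rm FK}W[\bar K,F]$ expresses our NOT NULL constraint. In particular, Theorem 1 needs our assumption on foreign keys.

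## 7. Concluding Remarks

Over nullable schemas, a template mapping can be lossless only if each cell is determined by the triples built from its own values. One NOT NULL constraint allows recovery to depend on a global computation. Our hard mappings are wide and artificial, and their hardness is worst-case. They show that losslessness alone guarantees neither a SPARQL inverse nor, unless P = UP, an efficient one.

**Related Work:** Massari and Dimou [16] generate SPARQL queries that invert R2RML mappings, and list obstacles found on the W3C test suite. Theorems 1–5 delimit what a complete inversion procedure can achieve for template mappings. Invertibility and query preservation were compared for XML mappings in [7] and for relational views in [8]. Invertibility of conjunctive and selection views under constraints is studied in [9].

The closest negative results are those of Nash, Segoufin and Vianu [17]. They show that determinacy is undecidable for unions of conjunctive queries, and that first-order rewritings need not exist on finite databases. In that setting, the views and the query can use joins to detect malformed databases. Here there are no joins, and malformed databases must be recovered too.

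Several ideas come from other areas. Parity and unambiguous computation are classical sources of implicit definitions on finite structures [15]. The equivalence of P ≠ UP with the existence of injective worst-case one-way functions appears in [12]. Forcing a difference between two configurations to spread while checking a tiling is the idea behind Kari's theorem on reversibility of cellular automata [14].

**Future Work:** Our constructions use composite keys of unbounded length, and we do not know what happens with unary keys and one NOT NULL attribute. It would also be useful to characterize the schemas on which the two preservation properties coincide.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Each shape is defined by a SPARQL query. We match one triple pattern, and extract the arguments of its templates through the constants $p_{f,i}$. If the object should be a value, we exclude constants with FILTER, and we exclude template IRIs with MINUS, as they are the subjects of the $p_{f,1}$. A union of projections of these queries returns the universe.

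First-order formulas now translate as usual (compare [2]). For a formula with variables $x_1,\dots,x_m$, we represent each subformula by its satisfying assignments to all $m$ variables. Conjunction is AND, equality is FILTER, and negation is MINUS from the set of all assignments. The quantifier $\exists x_i$ projects $x_i$ away and joins with the universe again. Projected variables are renamed apart.

We thus obtain queries for keys and cells. Attaching the cell queries of a relation $R$ to its key query with OPT returns $tr(R^I)$.

The proof of Theorem 2 in [18] extends such translations of the base relations to all relational algebra queries. Its remaining cases use only one fact about the mapping, namely that the graph is nonempty. Our ontology ensures this. ∎

### A.2 Proof of Theorem 1

If $I$ is legal, so is $I|_V$. Indeed, a foreign key without nulls in $I|_V$ has all its values in $V$, so the referenced row survives. Also, $\mathcal M(I|_V)\subseteq\mathcal M(I)|_V$.

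**(1) ⇒ (2).** Assume $\mathcal M(I)|_V=\mathcal M(J)|_V$.

*Step 1: $I|_V$ and $J|_V$ have the same keys.* Let $I^0$ be $I|_V$ with all non-key entries set to NULL. It is legal, and $\mathcal M(I^0)\subseteq\mathcal M(I)|_V\subseteq\mathcal M(J)$. Add to $J$ the rows of $I^0$ whose keys it lacks. The result is legal and has the same image as $J$, so by (1) nothing was added. The other inclusion is symmetric.

*Step 2: they have the same cells.* Take isomorphic copies of $I$ and $J$ that fix $V$ and share no value outside $V$. Let $L$ consist of the rows of both copies whose key contains a value outside $V$. Put
$$I'=I|_V\cup L,\qquad J'=J|_V\cup L.$$

Both instances satisfy the primary keys. A row of $L$ references either a row of $L$ or a key over $V$. By Step 1, such a key is present in both instances. So both are legal.

Let an atom of $\mathcal M(I)|_V$ be generated by $t\in I$. If the key of $t$ lies in $V$, the restriction of $t$ generates the atom. Otherwise the copy of $t$ in $L$ does. The same holds for $J$, so
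$$\mathcal M(I')=\mathcal M(I)|_V\cup\mathcal M(L)=\mathcal M(J)|_V\cup\mathcal M(L)=\mathcal M(J').$$
By (1) we have $I'=J'$, and hence $I|_V=J|_V$.

**(2) ⇒ (3).** Locality implies (1), by taking $V$ to contain all values of $I$ and $J$. So all values of a legal instance occur in its image.

Let $\bar a$ be an $A$-cell of a legal $I$. Let $\bar b$ have the same quantifier-free type in $\mathcal M(J)$, for a legal $J$, as $\bar a$ has in $\mathcal M(I)$. Legality and $\mathcal M$ commute with permutations of $\mathbf D$, so we may assume $\bar a=\bar b$. Locality, applied to the entries of $\bar a$, shows that $\bar b$ is an $A$-cell of $J$.

Hence the $A$-cells are defined by the disjunction of the finitely many types that $A$-cells realize. Keys are treated in the same way.

Clearly (3) implies (1). The last assertion follows from Lemma 1. ∎

### A.3 Proofs of Lemmas 2, 3 and 4

The *witness* of $\gamma$ at $e$ is the atom $C_\gamma(e,\bar c_1,\dots,\bar c_d)$, with the header attributes evaluated as in $e$.

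**Claim.** *Suppose a proper row of a legal instance $I$ has address $e$ at a site of $\gamma$. Then the witness belongs to $\mathcal M_\Delta(I)$ if and only if $I$ satisfies $\gamma$ at $e$.*

Rule (R5) generates the witness exactly from a row with address $e$ that makes a literal true. Rule (R6) never generates it, because $Z_0\neq Z_1$ and $V_0\neq V_1$ in $e$. If (R7) generates it, then a guard equality holds in $e$. Conversely, if a guard equality holds in $e$, the given row generates the witness by (R7). This proves the claim.

**Lemma 2.** Let $t,t'$ be the two rows with key $\bar k$ and different entries in $X$. We may assume that $t.X$ is non-null.

The atom generated by $t$ through the first rule of (R2) contains $\bar k$. So it must also be generated by $t'$, necessarily through one of the other rules of (R2). Hence $t.X$ and all bits lie in $\{V_0,V_1\}$, and $\{Z_0,Z_1\}=\{V_0,V_1\}$.

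If $V_0=V_1$, only a row with key $\bar k$ can generate $\mathrm{Mir}(\bar k,t.X)$, and $t'$ does not. So $V_0\ne V_1$.

Now $\mathrm{Def}(\bar k,V_0,V_1)$ is generated exactly when $X\in\{V_0,V_1\}$. Since $t$ generates it, so does $t'$. Both rows are therefore proper, with opposite truth values.

If these rows are at a site of $\gamma$ with address $e$, one of them makes the corresponding literal true. The witness lies in the common image, and the claim applies to both instances. ∎

**Lemma 3.** Since $X\in\{V_0,V_1\}$ in every row, $\mathcal M_\Delta(I)\subseteq\mathcal M^\circ_\Delta(I)$. For the converse, we substitute $V_0$ or $V_1$ for $X$ in each rule.

For (R2) and (R4), a proper row already generates the resulting atoms. For (R3), the row and its mirror generate them together.

For (R5), substituting $V_{1-s_j}$ gives a rule of (R6). Now substitute $V_{s_j}$. If the row is not at $\sigma_j$, then some bit $B$ equals $Z_{1-\beta_j(B)}$, and (R6) generates the atom. If the row is at $\sigma_j$, the atom is a witness, and it is present by the claim. ∎

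**Lemma 4.** Each site has at most one row with a given address. Hence, at an address with $V_0\ne V_1$:

> (∗) An instance satisfies both clauses of a link if and only if it has rows with that address at both sites, with the same value of $X$ in $\{V_0,V_1\}$.

By Lemma 2 this holds in both instances. As the row at $\sigma$ is flipped, so is the row at $\sigma'$.

For a test, each instance satisfies both of its clauses at $e$, but makes only one of the two added literals true. So it satisfies $\gamma$ at $e$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Let $w$ be the largest arity of a relation. Given a collision $I,J$, let $V$ be the set of values of a key or cell that belongs to only one of them. Then $|V|\le w$ and $I|_V\ne J|_V$.

There are at most $|\mathcal M|\,w^w$ atoms in $\mathcal M(I)|_V$. For each, choose a generating row in $I$ and one in $J$. Let $U$ consist of $V$ and the values of the chosen rows. Then $I|_U$, $J|_U$ and $V$ violate locality, and each relation has at most $|U|^w$ rows.

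Such a violation can be guessed and checked in exponential time. By Theorem 1, it exists only if $\mathcal M$ is not information preserving.

**Lower bound.** The following problem is NEXPTIME-complete [6]. Given tiles with horizontal and vertical compatibility relations, and a sequence of $n$ tiles, can the $2^n\times2^n$ square be tiled so that its bottom row starts with that sequence?

Encode the tiles by binary strings of equal length, leaving at least one string unused. Introduce a variable $x_p$ for each $p\in\{0,1\}^N$, where $p$ consists of two coordinates and a tile code.

A *scheme* consists of a set $A\subseteq\{1,\dots,N\}$, assignments $\alpha_1,\dots,\alpha_d:A\to\{0,1\}$, and signs $s_1,\dots,s_d$. It stands for the disjunctions $\bigvee_j(x_{\alpha_j\cup q}=s_j)$, where $q$ ranges over the assignments to the positions outside $A$.

Polynomially many schemes state that each square has a tile, that the prescribed tiles are present, and that adjacent squares have no incompatible tiles. For adjacency, note that incrementing a coordinate replaces a suffix $01^k$ by $10^k$. The resulting formula $\Psi$ is satisfiable exactly when a tiling exists. In that case it has at least two satisfying assignments, because of the unused code.

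Take $W$ with $2N$ bits, no registers and no $F$. Write tags as pairs $(i,p)$ of strings of length $N$. The set $\Delta$ is as follows.

- For each bit of $p$, link the two sites that fix this bit to 0 and to 1. Both list the other bits in the same order.
- For each scheme, let $\sigma_0$ be the site of the tags $(i,\alpha_1\cup q)$, and let $\sigma_j$ be the site of the tags $(\alpha_j\cup q,i)$. Order their lists so that the address after the header is $(i,q)$. Test $\bigvee_{j\ge1}(\sigma_j,s_j)$ at $\sigma_0$.

Suppose $x$ satisfies $\Psi$. Take all rows with header $(0,1,0,1)$, giving tag $(i,p)$ the truth value $x_i$, and add their mirrors. This instance is good. By Lemma 3, two satisfying assignments give a collision.

Conversely, let a collision $I,J$ have a flipped row with tag $(i,p)$. By Lemma 4, there are flipped rows with the same header and every tag $(i,p')$. Put $x_{p'}=1$ exactly when $I$ has a row with this header, tag $(p',i)$ and $X=V_1$. By the tests, $x$ satisfies $\Psi$. ∎

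### A.5 Proof of Proposition 1

**The table.** Put $\varphi$ in conjunctive normal form. Choose $\rho\ge1$ so that all group elements in $\varphi$ lie in the set $\Omega$ of reduced words of length at most $\rho$. We write $\epsilon$ for the identity.

The set $\Phi$ of *fields* consists of a field $\mathrm{pt}$ (for partner) and all pairs $(c,w)$ with $c\in\{\mathrm{id}\}\cup\mathcal U$ and $|w|\le2\rho$. We abbreviate $(\mathrm{id},\epsilon)$ to $\mathrm{id}$. The table $W$ has the attribute $F$ and one register for each field.

A *label* is a triple $(\delta,S,a)$, where $\delta\in\{\mathrm{own},\mathrm{copy}\}$ is its *side*, $\mathrm{id}\in S\subseteq\Phi$, and $a\in\Phi\setminus\{\mathrm{id}\}$. Assign distinct tags to the labels. A tag or label also denotes the site that fixes this tag and lists the registers in a standard order. We write $[\delta,S]$ for $(\delta,S,\mathrm{pt})$.

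For $u\in\Omega$, let
$$S_u=\{(c,u^{-1}w): c\in\{\mathrm{id}\}\cup\mathcal U,\ w\in\Omega\}.$$
This set contains $\mathrm{id}$. The site $\sigma(\delta,u)$ has label $[\delta,S_u]$. It lists first the registers $(c,u^{-1}w)$, in a fixed order of the pairs $(c,w)$, and then the other registers.

A *record* $r$ assigns a value to each field. Given a header, its *row with label $(\delta,S,a)$* has $r(b)$ in each register $b\in S$, and $Z_0$ in the other registers. This row has $F=r(a)$ if $a\notin S$, and $F=Z_0$ otherwise.

**The clauses.** The links are as follows.

- **(L1)** Link $(\delta,S,a)$ with $(\delta,S,a')$.
- **(L2)** For $a\notin S$, link $(\delta,S,a)$ with $(\delta,S\cup\{a\},a)$. Here $F$ is appended to both lists, and register $a$ is exchanged with $F$ in the second.
- **(L3)** Link $[\mathrm{own},\{\mathrm{id},\mathrm{pt}\}]$ with $[\mathrm{copy},\{\mathrm{id},\mathrm{pt}\}]$, with registers $\mathrm{id}$ and $\mathrm{pt}$ exchanged in the second list.
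- **(L4)** Link $\sigma(\mathrm{own},\epsilon)$ with $\sigma(\mathrm{own},u)$ for each $u\in\Omega$.

The tests are as follows.

- **(T0)** At each tag that is not a label, test the empty clause.
- **(T1)** At $(\mathrm{own},S,a)$, test the guard $b=Z_0$, separately for each $b\notin S$.
- **(T2)** Test each copy-side clause of (L1) and (L2) at the site obtained from its first site by changing the side to own.
- **(T3)** At $\sigma(\mathrm{own},\epsilon)$, test the translation of each conjunct of $\varphi$. Here $Y(pu)$ and $\neg Y(pu)$ become the literals $(\sigma(\mathrm{copy},u),1)$ and $(\sigma(\mathrm{copy},u),0)$. The formulas $U(pu)$, $\neg U(pu)$ and $pu=pv$ become the guard equalities $(U,u)=Z_1$, $(U,u)=Z_0$ and $(\mathrm{id},u)=(\mathrm{id},v)$.
- **(T4)** At $[\mathrm{own},\Phi]$, test the guard $(\mathrm{Mark},\epsilon)=Z_0\ \vee\ \mathrm{id}=\mathrm{pt}$.

**Proof of (a).** Let $I,J$ be a collision. Fix the header of a flipped row, and consider only rows with this header. We use Lemma 4 throughout.

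*Step 1: records.* Let $P$ be the set of records found in the registers of flipped rows with label $[\mathrm{own},\Phi]$.

By (T0), every flipped row has a label. From it, (L1) and (L2) lead to flipped rows with every label on the same side, and (L3) changes the side. So $P\neq\emptyset$. Adding a field to $S$ leaves the registers in $S$ unchanged. Hence every flipped row with label $(\mathrm{own},S,a)$ agrees on $S$ with a record in $P$.

Conversely, all own-side rows of each $r\in P$ exist and are flipped. To see this, descend from $S=\Phi$. Let $a\notin S$, and suppose the row with label $(\mathrm{own},S\cup\{a\},a)$ and the prescribed registers is flipped. Then (L2) gives a flipped row with label $(\mathrm{own},S,a)$ and $F=r(a)$. Its register $a$ holds the $F$-value of the former row, which is $Z_0$ by (T1). Finally, (L1) lets the third component of the label vary.

In particular, **a record in $P$ is determined by its id**. The key of its row with label $(\mathrm{own},\{\mathrm{id}\},a)$ depends only on $r(\mathrm{id})$, and that row has $F=r(a)$.

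*Step 2: the structure.* By (L4) and Step 1, for each $r\in P$ and $u\in\Omega$ there is a record $r^u\in P$ with
$$r^u(c,u^{-1}w)=r(c,w)\qquad\text{for all } c \text{ and all } w\in\Omega.$$
It is unique because $r^u(\mathrm{id})=r(\mathrm{id},u)$. Clearly $r^\epsilon=r$. If $u,v,uv\in\Omega$, then the id of $(r^u)^v$ is $r^u(\mathrm{id},v)=r(\mathrm{id},uv)$, so $(r^u)^v=r^{uv}$.

Each generator and its inverse therefore act as mutually inverse permutations of $P$. The resulting action satisfies $ru=r^u$ for $u\in\Omega$. Let $U(r)$ hold when $r(U,\epsilon)=Z_1$. For $u\in\Omega$, it follows that $U(ru)$ holds exactly when $r(U,u)=Z_1$.

*Step 3: the solutions.* The links (L1) and (L2) connect all labels of one side. By (T2) and (∗), all copy-side rows of $r\in P$ exist in $I$ and have a common truth value. Let $Y$ be the set of records for which it is 1. Define $Y'$ from $J$ in the same way.

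The address of the row of $r$ at $\sigma(\mathrm{own},\epsilon)$ equals that of the row of $ru$ at $\sigma(\mathrm{copy},u)$. So a literal of (T3) that is true in $I$ at this address gives the corresponding statement about $Y(ru)$.

A true guard equality also gives the corresponding statement, because $Z_0\neq Z_1$ and ids determine records. By (T3), $Y$ is a solution, and likewise $Y'$.

Finally, let $r$ be marked. By (T4), $r(\mathrm{id})=r(\mathrm{pt})$. Hence (L3) links an own-side row of $r$ with a copy-side row of $r$ itself. That row is flipped, so $Y$ and $Y'$ disagree on $r$.

**Proof of (b).** Choose distinct values $\langle i,p\rangle$ for $i,p\in P$. Using the action and predicates of $\mathfrak A_i$, define the record $r_{i,p}$ by
$$r_{i,p}(\mathrm{id},w)=\langle i,pw\rangle,\qquad r_{i,p}(\mathrm{pt})=\langle p,i\rangle,$$
and by letting $r_{i,p}(U,w)$ be 1 if $U(pw)$ holds and 0 otherwise.

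Let $I_Y$ consist of all rows of these records with header $(0,1,0,1)$, together with their mirrors. The own-side rows of $r_{i,p}$ have truth value 1 exactly when $i\in Y$. Its copy-side rows have truth value 1 exactly when $p\in Y$. The designated row of $i$ is the row of $r_{i,i}$ with label $[\mathrm{own},\{\mathrm{id}\}]$. Header, label and id determine a row, so $I_Y$ is legal.

It remains to check the clauses.

- (L1), (L2), (T1) and (T2) concern a single record and hold by construction. (T0) is vacuous.
- (L3) pairs the own side of $r_{i,p}$ with the copy side of $r_{p,i}$. (L4) pairs the own sides of $r_{i,p}$ and $r_{i,pu}$. Both pairings are bijective, and paired rows carry the bit of $i$.
- (T4) holds because only $i$ can be marked in $\mathfrak A_i$.
- Since $u$ acts bijectively, every address occurring at a site of (T3) is that of some $r_{i,p}$ at $\sigma(\mathrm{own},\epsilon)$. There the test holds if $Y$ is a solution of $\mathfrak A_i$. ∎

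### A.6 Proof of Theorem 3

We use the theorem of Gurevich and Koryakov [13] (see also [4]). No decidable set contains all domino systems that tile the plane periodically while excluding all those that do not tile the plane.

Given a domino system, take generators $e,n$ and a predicate for each domino. Let $\varphi(p)$ say that $pen=pne$, that $p$ carries exactly one domino, and that it matches those of $pe$ and $pn$. The formula does not mention $Y$.

A periodic tiling gives a finite torus without marked elements, on which both $\emptyset$ and $P$ are solutions. Use this torus for every $\mathfrak A_i$. By Proposition 1(b) and Lemma 3, $I_\emptyset$ and $I_P$ form a collision. So $\mathcal M_\varphi$ has neither property.

Suppose instead that the plane cannot be tiled. Then no structure has a solution, since otherwise the dominoes of the elements $pe^xn^y$ would tile the plane. By Proposition 1(a), whose proof works over any set of values, there is no finite or infinite collision.

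Consider the first-order theory stating that the key and cell relations describe a legal instance, and that the shape relations are its image. In all its models, the shapes determine the keys and cells. By Beth's definability theorem, the keys and cells have first-order definitions in terms of the shapes.

Apply these definitions to the model whose universe is the set of values of a nonempty legal $I$. By (R1) and (R3), this is also the universe of $\mathcal M_\varphi(I)$. For the empty instance, all defined relations are empty. So $\mathcal M_\varphi$ is first-order invertible, and by Lemma 1 it has both properties.

Deciding either property would therefore contradict the theorem quoted above. ∎

### A.7 Proof of Proposition 2

Let $T=\{0,\dots,\kappa-1\}$. Take generators $s,h,e,n,z$. Take predicates End, Even, Cell, Left, Bot, Path and Mark, and a predicate $U_c$ for each letter $c$. Let $\varphi(p)$ be the conjunction of the following.

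1. $\mathrm{End}(p)\vee\mathrm{End}(ps)\vee\big[(\mathrm{Even}(p)\leftrightarrow\neg\mathrm{Even}(ps))\wedge(\mathrm{Even}(p)\to ps^2h=phs)\big]$.
2. $\mathrm{End}(p)\to\mathrm{Cell}(p)\wedge\mathrm{Left}(p)\wedge\mathrm{Bot}(p)\wedge\mathrm{Path}(p)$.
3. $pen=pne$; $\ \mathrm{Cell}(p)\to\mathrm{Cell}(pe)\wedge\mathrm{Cell}(pn)$; $\ \mathrm{Left}(p)\leftrightarrow\mathrm{Left}(pn)$; $\ \mathrm{Bot}(p)\leftrightarrow\mathrm{Bot}(pe)$.
4. $\mathrm{Path}(p)\to\bigvee_{k\in T}\mathrm{Mark}(pz^k)\vee(\mathrm{Path}(pe)\wedge\neg\mathrm{Left}(pe))\vee(\mathrm{Path}(pn)\wedge\neg\mathrm{Bot}(pn))$.
5. If $\mathrm{Cell}(p)$, then $Y(pz^k)$ holds for exactly one $k\in T$, called the tile of $p$; the predicate $U_c(p)$ holds exactly for $c=\lambda(k)$; and the window around $p$ is allowed.

In (5), the window consists of the tiles of $pe^\xi n^\eta$ for $\xi,\eta\in\{-1,0,1\}$, with the following exceptions. Its left column reads $\#$ if $\mathrm{Left}(p)$, and its right column does if $\mathrm{Left}(pe)$. Its bottom row reads $\#$ if $\mathrm{Bot}(p)$, and its top row does if $\mathrm{Bot}(pn)$.

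We take $\mathcal M=\mathcal M_\varphi$.

**Information preservation.** By Proposition 1(a), it suffices to show that any two solutions of a finite structure agree on some marked element.

First, End is nonempty. Otherwise, take a shortest cycle of $s$. By (1), Even alternates along it, so its length is $2k$ for some $k\ge1$. For an Even element $p$ of this cycle, (1) gives $ps^{2j}h=phs^j$ for all $j\ge0$. Hence $ph=phs^k$, and $ph$ lies on a shorter cycle, a contradiction.

Pick $o\in\mathrm{End}$. Let $a$ and $b$ be the least positive integers with $\mathrm{Left}(oe^a)$ and $\mathrm{Bot}(on^b)$. They exist by (2) and finiteness. By (3), for $0\le x\le a$ and $0\le y\le b$, the element $oe^xn^y$ satisfies Cell. It satisfies Left exactly when $x\in\{0,a\}$, and Bot exactly when $y\in\{0,b\}$.

By (5), each solution thus defines an $a\times b$ tiling, whose picture is given by the predicates $U_c$. By unambiguity, the two tilings coincide.

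Starting from $o$, condition (4) lets us move east or north within the rectangle until we reach an element $p$ with some $pz^k$ marked. Each solution contains $pz^k$ exactly when the tile of $p$ is $k$. So the solutions agree on this marked element.

**The graph $G(\pi)$.** Let $\pi$ have size $a\times b$, and put $P=\mathbb Z_a\times\mathbb Z_b\times\mathbb Z_\kappa$. The generators $e,n,z$ increment the three coordinates. An element $(x,y,k)$ satisfies Left if $x=0$, Bot if $y=0$, Cell if $k=0$, and $U_c$ if $\pi(x,y)=c$.

Number the elements of $P$ from 0, with $(0,0,0)$ last. Let $s$ be the cyclic successor. Let End contain the last element, and let Even contain the even-numbered elements. Let $h$ be a permutation that sends number $2j$ to number $j$.

In $\mathfrak A_i$, for $i=(x,y,k)$, mark only $i$, and put
$$\mathrm{Path}=\{(x',y',0):0\le x'\le x,\ 0\le y'\le y\}.$$
Conditions (1)–(4) hold in each $\mathfrak A_i$. Define $G(\pi)=\mathcal M^\circ_\Delta(I_\emptyset)$, which is computable in polynomial time.

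If $\tau$ is a tiling with picture $\pi$, then $Y=\{(x,y,\tau(x,y))\}$ also satisfies (5) in each $\mathfrak A_i$. So $I_Y$ is good, and Lemma 3 gives $\mathcal M(I_Y)=G(\pi)$. The designated rows of $I_Y$ spell out $Y$, and hence $\tau$. ∎

### A.8 Proof of Theorem 4

Take tiles $(b,c)\in\{0,1\}^2$ with $\lambda(b,c)=b$. Require $c=b\oplus c'$, where $c'$ is the second component of the left neighbor, or 0 at the border. This system is unambiguous. Every bit string $\pi$, viewed as an array with one row, has a tiling, and its last tile contains the parity of $\pi$. Let $\mathcal M$ be the information preserving mapping of Proposition 2.

Fix the length of $\pi$. The instance $I_\emptyset$ has polynomially many rows, and each depends on a bounded number of bits of $\pi$. So there are polynomially many candidate triples. The presence of each in $G(\pi)$ is computed from $\pi$ by a circuit of constant depth and polynomial size.

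For a fixed SPARQL query, such circuits also compute whether a given solution mapping belongs to the answer. This follows by induction on the query, since each subquery has polynomially many candidate solution mappings and each operator adds constant depth.

If $\mathcal M$ were query preserving, some SPARQL query would return the table $W$. A disjunction over its candidate answers then gives the truth value of any designated row, and hence the last tile. Parity would have circuits of constant depth and polynomial size, contradicting [10]. ∎

### A.9 Proof of Theorem 5

**(1) ⇒ (2).** All values of a legal $I$ occur in $\mathcal M(I)$, and the schema is fixed. So the sorted encoding of $I$ has length polynomial in the size of $\mathcal M(I)$.

Consider the pairs $(G,v)$ such that $v$ is a prefix of the sorted encoding of a legal instance with image $G$. By information preservation, this language is in UP. If it is in P, the encoding can be computed one symbol at a time.

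**(2) ⇒ (3)** is immediate.

**(3) ⇒ (1).** Let a language in UP be accepted by a one-tape machine with at most one accepting computation on each input. Assume that it runs for at most $q(m)\ge m$ steps on inputs of length $m$, and never moves left of its first cell. Give the accepting state a single transition, which changes nothing.

We use the usual computation tableau. A tile contains a tape symbol, a flag, and optionally a transition applied by the head at that position. Windows enforce the following.

- The flag is set exactly in the bottom row.
- The bottom row is an initial configuration, padded with blanks.
- Each other row is the configuration produced by the transition recorded below it.
- The head never leaves the rectangle, and its state in the top row is accepting.

Let $\lambda$ show the tape symbol of a flagged tile, and a fixed dummy letter otherwise. Two tilings with the same picture record accepting computations on the same input, padded to the same size. So the system is unambiguous, and Proposition 2 gives a mapping $\mathcal M$.

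Given an input of length $m$, form the square array $\pi$ of side $q(m)+1$ with the padded input in its bottom row and dummy letters elsewhere. Run the inverse of $\mathcal M$ on $G(\pi)$, stopping at its polynomial time bound. Accept if the designated rows of the output spell out a tiling with picture $\pi$. This happens exactly when the machine accepts, so the language is in P.

The procedure also outputs the accepting computation. For the last assertion, apply it to the machine that, on an integer greater than 1, guesses its prime factors in nondecreasing order and verifies them deterministically [1]. This machine has exactly one accepting computation on each such input, and that computation displays the factors. ∎
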